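# A SHORT PROOF OF THE GREEDY BOUND FOR SPARSE APPROXIMATE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real matrix with columns of unit length, let $0<\epsilon<\|b\|_2$, and suppose that some vector $x$ with $N$ nonzero entries satisfies $\|Ax-b\|_2\le\epsilon/2$. We give a short proof of Natarajan's bound on the number of columns that the greedy algorithm needs to reach error $\epsilon$. For linearly independent columns, the number is at most $\lceil\frac83N\|A^+\|_2^2\ln(\|b\|_2/\epsilon)\rceil$, where $A^+$ is the pseudo-inverse. The constant $8/3$, which replaces the original 18, is best possible. Independence is tacit in the original proof and cannot simply be dropped. For dependent columns, the same proof gives the bound with $\|A^+\|_2$ replaced by the largest norm of the pseudo-inverse of a column submatrix.

**1. Introduction.** Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, let $\mathrm{Opt}(\epsilon)$ be the least number of nonzero entries in a vector $x$ with $\|Ax-b\|_2\le\epsilon$. Rescaling columns does not change this number, and the greedy algorithm begins by normalizing them. We therefore assume throughout that the columns $a_1,\dots,a_n$ have unit length. We also assume that $0<\epsilon<\|b\|_2$ and that $\mathrm{Opt}(\epsilon/2)$ is finite.

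Natarajan (1995) showed that finding a sparsest approximate solution is NP-hard. His main theorem, which is our subject, states that the greedy algorithm selects at most

$$
\left\lceil c\,\mathrm{Opt}(\epsilon/2)\,\|A^+\|_2^2\,\ln\frac{\|b\|_2}{\epsilon}\right\rceil \tag{1}
$$

columns, with $c=18$. Boutsidis, Liberty, and Sviridenko (2015), who thank Drineas for the observation, point out that his proof tacitly assumes independent columns. For general matrices they replace $\|A^+\|_2$ by

$$
\kappa=\max\{\|Z^+\|_2 : Z \text{ consists of some of the columns of } A\}.
$$

If the columns of $A$ are independent, then $\kappa=\|A^+\|_2$. Indeed, $1/\|Z^+\|_2$ is then the minimum of $\|Ax\|_2$ over the unit vectors $x$ supported on the columns of $Z$, and this is smallest for $Z=A$. We prove the bound for every matrix, with $\kappa$ in place of $\|A^+\|_2$ and with $c=8/3$.

As in the analysis of greedy set cover by Johnson (1974), the task is to show that each iteration removes a fixed fraction of the error. Earlier work does this in two ways.

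The first way studies the projected and renormalized columns that the algorithm maintains. Natarajan follows a sparsest solution of the projected system through three lemmas. Das and Kempe (2011), for a related guarantee, prove one eigenvalue lemma for projection and another for renormalization. The simplest proof of Natarajan's theorem known to us is that of Boutsidis, Liberty, and Sviridenko (2015). They factor an orthogonal projector through the pseudo-inverse of the projected columns. A separate singular vector argument then compares this pseudo-inverse with that of the original columns.

The second way keeps the original columns and uses the orthogonality of the residual to those already chosen. It proceeds by estimating the difference between the current and the optimal coefficient vectors; see Shalev-Shwartz, Srebro, and Zhang (2010), Zhang (2011), and Elenberg et al. (2016). Cohen, Dahmen, and DeVore (2015, Lemma 2.2) give a compact version for least squares, which combines the arithmetic–geometric mean, Hölder, and Cauchy–Schwarz inequalities with a singular value bound.

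We borrow the factorization from the first approach and the use of orthogonality from the second. We apply both to one matrix $Z$ of original columns, consisting of the chosen ones and the optimal ones. (A matrix of this kind already occurs in Natarajan's Lemma 2.) For the residual $v$, the estimate then comes from reading the product $v^TZZ^+$ in two ways: $v^T(ZZ^+)$ retains most of the length of $v$, while $v^TZ$ has few nonzero entries. Neither the conditioning of the projected columns nor the size of any coefficient has to be estimated, and no lemma is needed. The resulting inequality for one iteration is known, and the constant $8/3$ could also be extracted from its earlier forms. Our contribution is the shorter derivation, together with an example showing that the constant is optimal.

**2. Lower bounds.** We first show that (1) needs a hypothesis on the columns and that its constant cannot go below $8/3$, whichever algorithm is used. The proof in §3 does not depend on this section.

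THEOREM 1. *There is an instance in which $\mathrm{Opt}(\epsilon)$ exceeds* (1)

(a) *for every $c>0$, if dependent columns are allowed;*

(b) *for every $0<c<8/3$, even if $A$ is an identity matrix.*

*Proof.* Let $p$ be a large integer.

(a) Let $A=[\,I_2\ \cdots\ I_2\,]$ with $p$ blocks, $b=(1,1)^T$, and $\epsilon=1/2$. Then $\mathrm{Opt}(\epsilon)=\mathrm{Opt}(\epsilon/2)=2$. Since $AA^T=pI_2$, we have $\|A^+\|_2^2=1/p$, so (1) equals 1 for large $p$.

(b) Let $n=4p^2+p$, $A=I_n$, $b=(1,\dots,1)^T$, and $\epsilon=2p$. The least squared error attainable with $s$ nonzero entries is $n-s$. Hence $\mathrm{Opt}(\epsilon)=p$ and $\mathrm{Opt}(\epsilon/2)=3p^2+p$. Also,

$$
\ln\frac{\|b\|_2}{\epsilon}=\frac12\ln\Big(1+\frac1{4p}\Big)\le\frac1{8p}.
$$

Thus (1) is at most $\lceil c(3p+1)/8\rceil$, which is less than $p$ for large $p$. $\square$

**3. The algorithm.** Natarajan's algorithm repeatedly selects the column closest in angle to the residual, projects the residual and the columns orthogonally to it, and renormalizes the columns. As in the Gram–Schmidt process, the successive projections compose to a single orthogonal projector $Q$, whose kernel is the span of the chosen columns. We state the algorithm in these terms. Ties may be broken arbitrarily.

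> **Algorithm Greedy**
>
> **input:** $A$ with unit columns, $b$, and $\epsilon>0$.
>
> *Subset Selection Phase:*
>
> $\tau\leftarrow\emptyset$; $\ Q\leftarrow I$; $\ v\leftarrow b$;
>
> **while** $\|v\|_2>\epsilon$ **do**
>
> > choose $k$ to maximize $|v^TQa_k|/\|Qa_k\|_2$, reading $0/0$ as $0$, and call the maximum $\gamma$;
> >
> > **if** $\gamma=0$ **then** stop and report that there is no solution;
> >
> > $\tau\leftarrow\tau\cup\{k\}$;
> >
> > $Q\leftarrow$ the orthogonal projector onto $\{a_j:j\in\tau\}^\perp$; $\ v\leftarrow Qb$;
>
> **end**
>
> *Solution Phase:*
>
> return $x$ supported on $\tau$ with $Ax=b-v$.

The final system is solvable because $b-v=(I-Q)b$ always lies in the span of the chosen columns. Each iteration removes from $v$ its component along $Qa_k$, and so decreases $\|v\|_2^2$ by $\gamma^2$.

THEOREM 2. *Let $A$ have unit columns, let $0<\epsilon<\|b\|_2$, and let $N=\mathrm{Opt}(\epsilon/2)$ be finite. Then Algorithm Greedy returns a vector $x$ with $\|Ax-b\|_2\le\epsilon$, supported on its selected columns, and it selects at most*

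$$
\left\lceil\frac83\,N\kappa^2\ln\frac{\|b\|_2}{\epsilon}\right\rceil \tag{2}
$$

*columns. In particular, if the columns of $A$ are independent, the bound* (1) *holds with $c=8/3$, and hence with $c=18$.*

*Proof.* Fix a vector $u$ with $N$ nonzero entries and $\|b-Au\|_2\le\epsilon/2$. Consider the start of any iteration, so that $\|v\|_2>\epsilon$. Let $Z$ consist of the columns $a_j$ with $j\in\tau$ or $u_j\ne0$.

Since $v=Qv$, we have $|v^Ta_j|=|v^TQa_j|\le\gamma\|Qa_j\|_2$. The right side is at most $\gamma$, and it is zero for $j\in\tau$. So $v^TZ$ has at most $N$ nonzero entries, each of absolute value at most $\gamma$.

The range of $Z$ contains $Au-(b-v)$, whose distance from $v$ is $\|b-Au\|_2<\|v\|_2/2$. Since $ZZ^+$ is the orthogonal projector onto this range, Pythagoras' theorem gives the first inequality in

$$
\tfrac34\|v\|_2^2\ \le\ \|v^TZZ^+\|_2^2\ \le\ \kappa^2\|v^TZ\|_2^2\ \le\ \kappa^2N\gamma^2. \tag{3}
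$$

Hence $\gamma>0$, and the iteration multiplies $\|v\|_2^2$ by at most $1-3/(4N\kappa^2)\le e^{-3/(4N\kappa^2)}$. After $r$ iterations, therefore, $\|v\|_2\le e^{-3r/(8N\kappa^2)}\|b\|_2$. This is at most $\epsilon$ once $r$ reaches (2). $\square$

*Remark 1.* The maximum defining $\kappa$ may be restricted to submatrices with independent columns, which are the ones that occur in Natarajan's argument. To see this, replace $Z$ in the proof by a maximal independent subset of its columns. The range is unchanged, and $v^TZ$ only loses entries.

*Remark 2.* The comparison error $\epsilon/2$ may be replaced by any $\delta\in[0,\epsilon)$ for which $N=\mathrm{Opt}(\delta)$ is finite. The left side of (3) then becomes $\|v\|_2^2-\delta^2$, so each iteration multiplies this quantity by at most $e^{-1/(N\kappa^2)}$. The number of selected columns is thus at most

$$
\left\lceil \mathrm{Opt}(\delta)\,\kappa^2\ln\frac{\|b\|_2^2-\delta^2}{\epsilon^2-\delta^2}\right\rceil .
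$$

This contains the sparse regression bound of Boutsidis, Liberty, and Sviridenko (2015, §6).
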